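\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Lt}{\mathcal L_2}
\newcommand{\Li}{\mathcal L_\infty}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Exact Worst-Case Transients of Closed-loop Reference Model Adaptive Systems of Relative Degree One and Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transient bounds in output-feedback adaptive control treat the regressor as an arbitrary signal, although the closed loop generates it from one scalar reference. We show that this loses nothing for the standard controllers of relative degree one and two, with an open-loop or closed-loop reference model, when the system starts from rest and the reference amplitude is unrestricted. For every minimum phase plant of known order and every initial gain, the closure of the set of error trajectories is the convex set defined by the passivity inequality. This gives the exact worst-case $\Lt$ and peak errors, sharp limits on what the Luenberger gain can achieve at a fixed adaptation gain, and the reference model that minimizes the worst-case $\Lt$ norm of the true tracking error. The $\Lt$ lower bounds extend to the augmented error controller of any relative degree with known high frequency gain.
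\end{abstract}

\section{Introduction}

A {\em Closed-loop Reference Model} (CRM) receives the model following error $e_y$ through a Luenberger gain $\ell$ \cite{lav,ste,access}. The choice $\ell=0$ is the {\em Open-loop Reference Model} (ORM) of the classical theory \cite{na}. Gibson, Annaswamy and Lavretsky \cite{gal} brought CRMs to the classical output-feedback controllers. They bound the $\Lt$ norm of $e_y$ by passing to a minimal representation of the error dynamics, whose poles are assigned by $\ell$.

That step discards the states of the plant and of the controller filters. These are the states that generate the regressor, so the analysis in effect allows the regressor to be any signal. In the actual system its $2n$ components are produced from a single scalar reference $r$. We ask how much is lost by ignoring this. Which of the transients allowed by the minimal representation can the adaptive system really exhibit?

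For relative degree $n^*\le2$, starting from rest, it can approximate all of them. More precisely, suitable references reproduce in $\Lt$ the effect of any bounded regressor on any finite interval. The closure of the set of error trajectories therefore depends on the plant and on the initial parameter error $\phi(0)$ only through the number
\begin{equation}\label{B}
B\triangleq\abs{k_p}\,\norm{\phi(0)}^2/\gamma ,
\end{equation}
where $k_p$ is the high frequency gain and $\gamma$ the adaptation gain. Whether the initial gains stabilize the plant plays no role.

This turns worst-case performance into a linear calculation. Let $e_o$ be the true tracking error, measured against the ORM output. Let $H(s)$ be the {\em Strictly Positive Real} (SPR) error transfer function of the design, and let $M(s)$ be the same transfer function with $\ell=0$. Taking suprema over all bounded references, we obtain
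\begin{align*}
\sup_r\norm{e_y}_{\Lt}^2&=B\sup_\nu\frac{\abs{H(j\nu)}^2}{2\re H(j\nu)},\\
\sup_r\norm{e_o}_{\Lt}^2&=B\sup_\nu\frac{\abs{M(j\nu)}^2}{2\re H(j\nu)}.
\end{align*}
For fixed $\gamma$ we draw three conclusions about CRMs. 1) The product of these two quantities is at least $B^2\norm M_\infty^2/4$. Driving the first to zero with $\ell$ drives the second to infinity. 2) The second is at least $B\norm M_2^2$. An explicit CRM attains this value, and it can improve on the ORM by an arbitrarily large factor. 3) The worst-case peak of $e_y$ is $\sqrt B$ for every admissible $\ell$. The worst-case peak of $e_o$ is strictly larger unless $\ell=0$.

For the augmented error controller of \cite{gal}, with any relative degree and known $k_p$, we do not characterize the whole set of transients. We prove that the two displayed formulas remain valid as lower bounds, even for arbitrarily small references.

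The closest earlier results are upper bounds. For accessible states, the departure of a CRM system from the ORM trajectory is bounded in \cite{access,yuc}, where it is observed that this departure can grow with $\ell$ unless $\gamma$ grows too. Zang and Bitmead \cite{zb} derive transient bounds from passivity and describe cases of poor behavior, and Tsakalis \cite{tsa} gives lower bounds for bursting caused by perturbations. Exact worst-case gains are known for the LMS algorithm \cite{hsk}, whose regressor is exogenous. In adaptive control the difference between conditions on the regressor and conditions on the reference can be essential \cite{jen}. Boyd and Sastry \cite{bs} showed that a rich reference makes the regressor persistently exciting, and we use the linear independence property behind their result. We know of no earlier description of the set of closed-loop transients. Our proof combines the Goh transformation \cite{goh} with repeated extension of the controls by fast switching, as in \cite{as}.

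Sections II and III give the notation and the control problem. Section IV treats $n^*=1$ and contains the main argument. Section V reduces $n^*=2$ to that case, Section VI treats arbitrary $n^*$, and Section VII concludes.

\section{Notation}

Vector norms are Euclidean. The letter $s$ denotes differentiation and $\nu$ denotes frequency. For a transfer function $X$, the signal $Xf$ or $X[f]$ is the response to $f$ from zero initial conditions. A proper $X$ is a bounded operator on $\Lt(0,T)$ and on $\Li(0,T)$. For stable strictly proper $X$,
\[
\norm X_\infty\triangleq\sup_\nu\abs{X(j\nu)},\qquad
\norm X_2^2\triangleq\frac1{2\pi}\int_{\R}\abs{X(j\nu)}^2d\nu .
\]
As in \cite{gal}, $W'$ is $W$ divided by its high frequency gain.

\begin{defn}
A {\em reference} is a bounded piecewise continuous function $r:[0,\infty)\to\R$. The symbol $\sup_r$ denotes the supremum over all references.
\end{defn}

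\begin{defn}
A transfer function $H$ of relative degree one is SPR if it is stable, $\re H(j\nu)>0$ for all $\nu$, and $\lim_{\nu\to\infty}\nu^2\re H(j\nu)>0$.
\end{defn}

\section{The Control Problem}

The plant and the desired response are
\[
y=k_p\frac{Z(s)}{P(s)}u,\qquad
y_m^o=W_m(s)r=k_m\frac{Z_m(s)}{P_m(s)}r ,
\]
where all four polynomials are monic and $k_p,k_m\ne0$.

\begin{assm}\label{a1}
$Z$ is Hurwitz and coprime with $P$. The order $n=\deg P$, the relative degree $n^*$ and the sign of $k_p$ are known.
\end{assm}

\begin{assm}\label{a2}
$Z_m$ and $P_m$ are Hurwitz, $W_m$ has relative degree $n^*$, and $\deg Z_m\le n-1$.
\end{assm}

Let $(A_m,b_m,c_m^T)$ be an observable realization of $W_m'$ with $A_m$ Hurwitz. It need not be minimal. The CRM is
\[
\dot x_m=A_mx_m+b_mk_mr+\ell e_y,\qquad e_y\triangleq y-c_m^Tx_m .
\]
With $W_\ell\triangleq c_m^T(sI-A_m)^{-1}\ell$, the true tracking error $e_o\triangleq y-y_m^o$ satisfies
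\begin{equation}\label{eo}
e_o=(1+W_\ell)e_y,\quad
1+W_\ell=\frac{\det(sI-A_m+\ell c_m^T)}{\det(sI-A_m)} .
\end{equation}
Fix a monic Hurwitz polynomial $A(s)$ of degree $n^*-1$ and put
\[
M\triangleq W_m'A,\qquad H\triangleq M/(1+W_\ell).
\]
Both have relative degree one, unit high frequency gain, and zeros in the open left half plane. In \cite{gal}, $H$ appears as $W_e'$, $W_e'A$ or $W_f'$, according to the controller.

\begin{assm}\label{a3}
$A_m-\ell c_m^T$ is Hurwitz and $H$ is SPR.
\end{assm}

The regressor $\omega\in\R^{2n}$ is formed from
\begin{gather*}
\dot\omega_1=\Lambda\omega_1+b_\lambda u,\qquad \dot\omega_2=\Lambda\omega_2+b_\lambda y,\\
\bar\omega\triangleq[\omega_1^T,\ y,\ \omega_2^T]^T,\qquad \omega\triangleq[r,\ \bar\omega^T]^T .
\end{gather*}
Here $(\Lambda,b_\lambda)$ is controllable of order $n-1$, and $\lambda(s)\triangleq\det(sI-\Lambda)=Z_m(s)\lambda_0(s)$ is Hurwitz. The adaptive gain is $\theta=[\theta_r,\ \bar\theta^T]^T$.

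\begin{assm}\label{a4}
The plant, the reference model and all filters start from rest.
\end{assm}

By the Bezout identity \cite[Ch.~5]{na}, there is a constant vector $\bar\theta^*$ such that, for every input $u$,
\begin{equation}\label{w}
y=k_pW_m'w,\qquad w\triangleq u-\bar\theta^{*T}\bar\omega .
\end{equation}
Put $\theta_r^*=k_m/k_p$ and $\phi=\theta-\theta^*$, and let $B$ be as in \eqref{B}. The initial gain is arbitrary, except that we exclude the trivial case $\phi(0)=0$. The following fact is standard; compare \cite{bs}.

\begin{lem}\label{lem:G}
We have $\bar\omega=G(s)w$, where $G=(sI-A_G)^{-1}b_G$ for a controllable pair of order $2n-1$ with $A_G$ Hurwitz.
\end{lem}
\begin{IEEEproof}
Write $(sI-\Lambda)^{-1}b_\lambda=\alpha(s)/\lambda(s)$. The entries of $\alpha$ are a basis of the polynomials of degree at most $n-2$. From \eqref{w}, $u=(P/Z)W_m'w$, and hence
\[
G=\frac{[\alpha^TP,\ \ k_p\lambda Z,\ \ k_p\alpha^TZ]^T}{\lambda_0ZP_m}.
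\]
The denominator is Hurwitz of degree $2n-1$. A vanishing combination of the numerators has the form $aP+bZ=0$ with $\deg b\le n-1$, and coprimeness forces $a=b=0$. The numerators are thus a basis of the polynomials of degree at most $2n-2$. A change of basis in the controllable canonical form gives $(A_G,b_G)$.
\end{IEEEproof}

\section{CRM $n^*=1$}

The controller is
\begin{equation}\label{c1}
u=\theta^T\omega,\qquad \dot\theta=-\gamma\sign(k_p)e_y\omega,\qquad\gamma>0 .
\end{equation}
Assumptions \ref{a1}--\ref{a4} and \eqref{c1} are in force throughout this section.

\subsection{The error model}

Here $w=\theta_r^*r+\phi^T\omega$. Introduce the scaled variables
\begin{equation}\label{scale}
\xi\triangleq\sqrt{\gamma\abs{k_p}}\;\omega,\quad
\psi\triangleq\sign(k_p)\sqrt{\abs{k_p}/\gamma}\;\phi,
\end{equation}
and put $v\triangleq\psi^T\xi=k_p\phi^T\omega$. Then $\norm{\psi(0)}^2=B$, and \eqref{eo} and \eqref{w} give
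\begin{equation}\label{Mv}
e_o=Mv,\qquad e_y=Hv .
\end{equation}
The transfer function $Q(s)\triangleq1/H(s)-s$ is proper and stable, and the minimal error model takes the form
\begin{equation}\label{em}
\dot e_y=-Qe_y+\psi^T\xi,\qquad \dot\psi=-e_y\xi .
\end{equation}
Write $\xi=[\xi_0,\ \bar\xi^T]^T$, so that $\xi_0$ is the scaled reference. By Lemma \ref{lem:G}, the part of the closed loop omitted from \eqref{em} is
\begin{equation}\label{hid}
\dot{\bar\xi}=A_G\bar\xi+\theta_r^*b_G(\xi_0+\kappa v),\qquad\bar\xi(0)=0,
\end{equation}
where $\kappa=\sqrt{\gamma\abs{k_p}}/k_m$.

For $f\in\Lt(0,T)$ define
\[
D_f(t)\triangleq2\int_0^tf(\tau)\,(Qf)(\tau)\,d\tau .
\]
Since $\re Q(j\nu)=\re(1/H(j\nu))>0$, Parseval's identity gives $D_f\ge0$. If $f=Hv$, then
\begin{equation}\label{supply}
f(t)^2+D_f(t)=2\int_0^tfv\,d\tau .
\end{equation}
Consequently, for {\em any} locally bounded input $\xi$, the solution of \eqref{em} satisfies
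\begin{equation}\label{energy}
e_y(t)^2+D_{e_y}(t)+\norm{\psi(t)}^2=B .
\end{equation}
Let $q=(e_y,\psi,x_Q)$ be the state of \eqref{em}, with $x_Q$ the state of a minimal realization of $Q$. Let $q_\xi$ be the solution from $(0,\psi(0),0)$ with input $\xi$. By \eqref{energy}, $q_\xi$ is bounded by a constant independent of $\xi$. Since \eqref{hid} is affine in $\bar\xi$ once $\psi$ is given, closed-loop solutions exist for all time.

\subsection{The set of transients}

We now show that the constraint \eqref{hid} disappears on taking closures. The idea is as follows. A short pulse in $\xi_0$ rotates the pair $(e_y,\psi_0)$ through an angle equal to the area of the pulse. A pulse of area $2\pi$ thus returns the error model to its previous state, while it displaces $\bar\xi$. Trains of such pulses make one component of $\bar\xi$ an independent control, and that component can be pulsed in turn.

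\begin{thm}\label{thm:free}
Let $T>0$ and let $\xi\in\Li(0,T;\R^{2n})$ be arbitrary. There is a sequence of smooth references, supported in $(0,T)$, whose closed-loop trajectories $q$ satisfy
\begin{equation}\label{metric}
\norm{q-q_\xi}_{\Lt(0,T)}+\norm{q(T)-q_\xi(T)}\to0 .
\end{equation}
\end{thm}
\begin{IEEEproof}
Step 1 puts \eqref{hid} in triangular form. Steps 2 and 3 remove its equations one at a time, and Step 4 smooths the reference.

\subsubsection*{Step 1}
Let $N=2n-1$. Applying the same orthogonal transformation to $\bar\xi$ and to the last $N$ components of $\psi$ leaves \eqref{em} unchanged. Use the orthonormal basis obtained by the Gram--Schmidt process from $b_G,A_Gb_G,\dots,A_G^{N-1}b_G$. Then \eqref{hid} becomes, for $i=1,\dots,N$,
\begin{equation}\label{chain}
\dot\xi_i=\beta_i(\xi_{i-1}+\kappa_iv)+\sum_{l\ge i}a_{il}\xi_l,\qquad\xi_i(0)=0,
\end{equation}
with $\beta_i\ne0$, $\kappa_1=\kappa$, and $\kappa_i=0$ for $i\ge2$. The error model is
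\[
\dot q=\Big(F+\sum_{i=0}^N\xi_iJ_i\Big)q ,
\]
where $F$ is constant and $J_i$ generates the unit speed rotation of the $(e_y,\psi_i)$ plane. In particular $\exp(2\pi J_i)=I$.

Let $\mathcal C_k$ be the set of $\xi\in\Li(0,T;\R^{2n})$ that satisfy \eqref{chain} for all $i>k$, with $v$ computed from $q_\xi$. Thus $\mathcal C_N$ contains every bounded signal, and $\mathcal C_0$ consists of the closed-loop regressors. Let $\mathcal S_k$ be the closure of $\{q_\xi:\xi\in\mathcal C_k\}$ in the metric \eqref{metric}. We claim that
\begin{equation}\label{claim}
\mathcal S_k\subset\mathcal S_{k-1},\qquad k=1,\dots,N .
\end{equation}

\subsubsection*{Step 2}
Let $\xi\in\mathcal C_k$ and $q=q_\xi$. We may assume that $\xi_k$ is smooth with $\xi_k(0)=0$. Indeed, approximate $\xi_k$ in $\mathcal L_1$ by uniformly bounded functions of this kind, and recompute $\xi_{k+1},\dots,\xi_N$ from \eqref{chain}. These equations are linear and do not contain $v$. By Gronwall's inequality the resulting trajectories converge uniformly to $q$.

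There is then a bounded function $h$ such that the $k$th equation of \eqref{chain} holds with $\xi_{k-1}+h$ in place of $\xi_{k-1}$. Put $g(t)=\int_0^th\,d\tau$. For small $\epsilon>0$ choose a Lipschitz function $\sigma_\epsilon$ such that
\begin{enumerate}
\item[(a)] $\sigma_\epsilon(0)=0$ and $\sigma_\epsilon(T)\in2\pi\mathbb Z$;
\item[(b)] $\sigma_\epsilon(t)\in2\pi\mathbb Z$ outside a set of measure at most $\epsilon$;
\item[(c)] the $\sigma_\epsilon$ are uniformly bounded and converge weakly to $g$ in $\Lt(0,T)$ as $\epsilon\to0$.
\end{enumerate}
To construct it, take a positive integer $L$ with $2\pi L\ge\max\abs g$, and divide $[0,T]$ into intervals of length at most $\epsilon$. On each interval use the two values $\pm2\pi L$ in the proportion that reproduces the mean of $g$. Then replace the jumps, and the initial step from zero, by ramps of total length at most $\epsilon$.

Define $\xi^\epsilon\in\mathcal C_{k-1}$ by
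\[
\xi_i^\epsilon=\xi_i\quad(i<k-1),\qquad \xi_{k-1}^\epsilon=\xi_{k-1}+\dot\sigma_\epsilon,
\]
and by solving \eqref{chain} for $i\ge k$ together with \eqref{em}. As noted after \eqref{energy}, there is no finite escape. Denote the corresponding signals by $q^\epsilon$, $e_y^\epsilon$ and $v^\epsilon$.

The difference $d^\epsilon=(\xi_i^\epsilon-\xi_i)_{i\ge k}$ starts from zero and obeys a linear equation with constant coefficients,
\[
\dot d^\epsilon=\hat Ad^\epsilon+\hat b\,\big(\dot\sigma_\epsilon-h+\kappa_k(v^\epsilon-v)\big).
\]
Since $v^\epsilon-v=(s+Q)(e_y^\epsilon-e_y)$, this gives
\begin{equation}\label{d}
d^\epsilon=X_1[\sigma_\epsilon-g]+X_2[e_y^\epsilon-e_y],
\end{equation}
where $X_1=s(sI-\hat A)^{-1}\hat b$ and $X_2=\kappa_k(s+Q)(sI-\hat A)^{-1}\hat b$ are proper. By (c) and \eqref{energy}, $d^\epsilon$ is bounded on $[0,T]$ uniformly in $\epsilon$.

\subsubsection*{Step 3}
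Let $U_\epsilon=\exp(\sigma_\epsilon J_{k-1})$, an orthogonal matrix, and put $\hat q^\epsilon=U_\epsilon^{-1}q^\epsilon$. The term containing $\dot\sigma_\epsilon$ cancels, leaving
\begin{equation}\label{rot}
\dot{\hat q}^\epsilon=U_\epsilon^{-1}\Big(F+\sum_{i=0}^N\xi_iJ_i+\sum_{i\ge k}d_i^\epsilon J_i\Big)U_\epsilon\hat q^\epsilon .
\end{equation}
The $\hat q^\epsilon$ are therefore uniformly bounded and uniformly Lipschitz. Along a sequence $\epsilon\to0$ they converge uniformly to some $\hat q$, whose first component we call $\hat e$.

By (b), $U_\epsilon=I$ outside a set of measure at most $\epsilon$. Hence $q^\epsilon\to\hat q$ in $\Lt(0,T)$, and by (a) also $q^\epsilon(T)\to\hat q(T)$. By (c) and \eqref{d}, $d^\epsilon$ converges weakly to $X_2[\hat e-e_y]$. Passing to the limit in the integral form of \eqref{rot} gives $\hat q(0)=q(0)$ and
\[
\dot{\hat q}=\Big(F+\sum_{i=0}^N\xi_iJ_i\Big)\hat q+\sum_{i\ge k}\big(X_2[\hat e-e_y]\big)_iJ_i\hat q .
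\]
Subtract the equation for $q$. Since $\hat q$ is bounded and $X_2$ is proper, there is a constant $C$ with
\[
\norm{\hat q(t)-q(t)}\le C\int_0^t\sup_{\tau'\le\tau}\norm{\hat q(\tau')-q(\tau')}\,d\tau .
\]
Gronwall's inequality gives $\hat q=q$. Thus $q\in\mathcal S_{k-1}$, which proves \eqref{claim}.

\subsubsection*{Step 4}
By \eqref{claim}, every $q_\xi$ is a limit of closed-loop trajectories with $\xi_0\in\Li(0,T)$. Approximate such a $\xi_0$ in $\mathcal L_1$ by uniformly bounded smooth functions supported in $(0,T)$. The solutions of \eqref{em}--\eqref{hid} stay in a fixed bounded set, and they converge uniformly by Gronwall's inequality.
\end{IEEEproof}

Define
\begin{multline*}
\mathcal E_T\triangleq\big\{(f,c)\in\Lt(0,T)\times\R:\\
f^2+D_f\le B\ \text{a.e.},\quad c^2+D_f(T)\le B\big\}.
\end{multline*}
Each $D_f(t)$ is a nonnegative quadratic form in $f$, so this set is convex and symmetric. It depends only on $H$, $B$ and $T$.

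\begin{thm}\label{thm:set}
Let $T>0$ and let $r$ range over all references.
\begin{enumerate}
\item[(i)] The closure of the set of pairs $(e_y,e_y(T))$ in $\Lt(0,T)\times\R$ is $\mathcal E_T$.
\item[(ii)] The closure of the set of gains $\theta(T)$ is the ball $\norm{\theta-\theta^*}\le\norm{\phi(0)}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Convergence of $f$ in $\Lt(0,T)$ implies uniform convergence of $D_f$, so $\mathcal E_T$ is closed. By \eqref{energy}, both closures lie in the stated sets. For the reverse inclusions, Theorem \ref{thm:free} allows us to choose $\xi$ freely.

(i) First let $f$ be Lipschitz with $f(0)=0$ and $f^2+D_f<B$ on $[0,T]$. Put $v=\dot f+Qf$ and
\[
\rho=\sqrt{B-f^2-D_f},\qquad\psi=\frac{\rho\,\psi(0)}{\sqrt B},\qquad\xi=\frac{v\psi}{\rho^2}.
\]
Then $\xi$ is bounded and $\psi^T\xi=v$. Also $\rho\dot\rho=-fv$ by \eqref{supply}, so $\dot\psi=-f\xi$. Hence \eqref{em} holds with $e_y=f$.

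Now let $(f,c)\in\mathcal E_T$ be arbitrary. Extend $f$ by zero to $t<0$, change it to $c$ on $[T-\epsilon,T]$, and let $f_\epsilon(t)$ be the mean of the result over $[t-\epsilon,t]$. Then $f_\epsilon$ is Lipschitz, $f_\epsilon(0)=0$, $f_\epsilon(T)=c$, and $f_\epsilon\to f$ in $\Lt(0,T)$. Uniform continuity of $D_f$ gives $f_\epsilon^2\le B-D_f+o(1)$, and therefore $f_\epsilon^2+D_{f_\epsilon}\le B+o(1)$, uniformly on $[0,T]$. Multiplying $f_\epsilon$ by suitable constants that tend to one returns us to the first case.

(ii) Write the desired value of $\psi(T)$ as $\sqrt B\sin(\vartheta)\,p$ with $\norm p=1$. Take $\xi=0$ on $[0,T-2\epsilon]$, then $\xi=\pi\psi(0)/(2\epsilon\sqrt B)$ for a time $\epsilon$, and then $\xi=-\vartheta p/\epsilon$. The term $Qe_y$ is bounded, so up to $O(\epsilon)$ the last two stages are rotations. The first takes $(e_y,\psi)$ to $(\sqrt B,0)$, and the second takes $\psi$ to the desired value.
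\end{IEEEproof}

\subsection{Performance}

The two constants that govern the $\Lt$ norms are
\[
K_y\triangleq\sup_\nu\frac{\abs{H(j\nu)}^2}{2\re H(j\nu)},\qquad
K_o\triangleq\sup_\nu\frac{\abs{M(j\nu)}^2}{2\re H(j\nu)} .
\]
They are finite because $H$ is SPR.

\begin{thm}\label{thm:l2}
The worst-case $\Lt$ errors are
\[
\sup_r\norm{e_y}_{\Lt}^2=BK_y,\qquad\sup_r\norm{e_o}_{\Lt}^2=BK_o .
\]
\end{thm}
\begin{IEEEproof}
Let $(X,K)$ be $(H,K_y)$ or $(M,K_o)$. By \eqref{Mv} the error in question is $Xv$. If $\hat v$ is the Fourier transform of $v$ truncated to $[0,T]$, then
\begin{equation}\label{upper}
\begin{split}
\int_0^T(Xv)^2dt&\le\frac K{2\pi}\int_{\R}2\re H(j\nu)\,\abs{\hat v(\nu)}^2d\nu\\
&=2K\int_0^Tv\,Hv\,dt .
\end{split}
\end{equation}
This is at most $KB$ by \eqref{supply} and \eqref{energy}.

For the converse, fix $\nu>0$ and put $v=v_0\sin\nu t$ and $f=Hv$. By \eqref{supply} there is a constant $C$, independent of $t$, $T$ and $v_0$, such that
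\begin{align*}
f(t)^2+D_f(t)&\le v_0^2\big(t\re H(j\nu)+C\big),\\
\int_0^T(Xv)^2dt&\ge v_0^2\big(T\abs{X(j\nu)}^2/2-C\big).
\end{align*}
Choose $v_0^2=B/(T\re H(j\nu)+C)$. Then $(f,f(T))\in\mathcal E_T$, so $f$ is a limit in $\Lt(0,T)$ of closed-loop errors $e_y$. Since $X/H$ is proper, the corresponding signals $(X/H)e_y$ converge to $Xv$. Let $T\to\infty$ and take the supremum over $\nu$.
\end{IEEEproof}

\begin{thm}\label{thm:peak}
The worst-case peaks are $\sup_r\norm{e_y}_{\Li}=\sqrt B$ and
\begin{equation}\label{peak}
\sup_r\norm{e_o}_{\Li}=\sup_{T>0}\ \sup_{(f,c)\in\mathcal E_T}\big(c+(W_\ell f)(T)\big).
\end{equation}
The value in \eqref{peak} is $\sqrt B$ if $\ell=0$, and is strictly larger otherwise.
\end{thm}
\begin{IEEEproof}
The first formula follows from \eqref{energy} and $(0,\sqrt B)\in\mathcal E_T$. Since $W_\ell$ is strictly proper, $(W_\ell f)(T)$ is a continuous functional of $f\in\Lt(0,T)$. Thus \eqref{peak} follows from \eqref{eo}, Theorem \ref{thm:set} and the symmetry of $\mathcal E_T$.

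If $\ell\ne0$, then $W_\ell\ne0$ by observability, and some bounded $f$ has $(W_\ell f)(T)>0$. For small $\epsilon>0$ the pair $\big(\epsilon f,\sqrt{B-\epsilon^2D_f(T)}\big)$ lies in $\mathcal E_T$. It gives the value $\sqrt B+\epsilon(W_\ell f)(T)-O(\epsilon^2)>\sqrt B$.
\end{IEEEproof}

\begin{exmp}\label{ex1}
Take $W_m'=1/(s+a)$ with $b_m=c_m=1$ and $\ell\ge0$, the design of \cite[Example 1]{gal}. The plant may have any order. With $\mu=a+\ell$ we have $H=1/(s+\mu)$ and $D_f(t)=2\mu\int_0^tf^2d\tau$. Then
\begin{gather}
\sup_r\norm{e_y}_{\Lt}^2=\frac B{2\mu},\qquad
\sup_r\norm{e_o}_{\Lt}^2=\frac{B\mu}{2a^2},\label{ex1a}\\
\sup_r\norm{e_o}_{\Li}=\frac{a+\mu}{2\sqrt{a\mu}}\,\sqrt B .\label{ex1b}
\end{gather}
So the CRM divides one worst-case $\Lt$ norm by exactly the factor by which it multiplies the other. The peak grows by the ratio of the arithmetic and geometric means of $a$ and $\mu$.

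Formula \eqref{ex1a} is Theorem \ref{thm:l2}. For \eqref{ex1b}, note that $W_\ell=\ell/(s+a)$ and put $\delta=\ell^2/(4a\mu)$. The Cauchy--Schwarz inequality gives
\[
\big(c+(W_\ell f)(T)\big)^2\le(1+\delta)\big(c^2+D_f(T)\big)\le(1+\delta)B .
\]
Conversely, take $c=\sqrt{B/(1+\delta)}$ and $f(t)=c\ell e^{-a(T-t)}/(2\mu)$. Then $\abs f\le c$ and $D_f\le c^2\delta$, so $(f,c)\in\mathcal E_T$. Moreover $(W_\ell f)(T)\to c\delta$ as $T\to\infty$. The supremum is thus $\sqrt{(1+\delta)B}$, and $1+\delta=(a+\mu)^2/(4a\mu)$.
\end{exmp}

\begin{rem}
The references in Theorem \ref{thm:free} depend on the plant and may be large. The results also describe references of fixed size under fast adaptation. Replacing $(r,\gamma)$ by $(r/c,c^2\gamma)$ leaves $\theta$ unchanged and divides the other signals by $c$. Hence the supremum of any of the above norms over $\norm r_{\Li}\le\bar r$, divided by $\sqrt B$, depends on $\gamma$ and $\bar r$ only through $\gamma\bar r^2$. It increases to the unrestricted value as $\gamma\bar r^2\to\infty$.
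\end{rem}

\subsection{Choice of the Luenberger gain}

We now hold $W_m$, $A$ and $\gamma$ fixed, so that $M$ and $B$ are fixed, and vary the CRM. Although $A=1$ in this section, we keep it in the formulas for use in Section V. Let $m=\deg P_m$.

\begin{thm}\label{thm:limit}
Every CRM that satisfies Assumption \ref{a3}, of any order, has
\begin{equation}\label{limits}
K_yK_o\ge\tfrac14\norm M_\infty^2,\qquad K_o\ge\norm M_2^2 .
\end{equation}
The first bound is the infimum over CRMs of order $m$. Equality holds in the second if and only if
\begin{equation}\label{opt}
2\re H(j\nu)=\abs{M(j\nu)}^2/\norm M_2^2\quad\text{for all }\nu,
\end{equation}
and this is achieved by a CRM of order $2m-1$.
\end{thm}
\begin{IEEEproof}
At every frequency,
\[
K_yK_o\ge\frac{\abs H^2\abs M^2}{4(\re H)^2}\ge\frac{\abs M^2}4 .
\]
For sharpness, take a realization of order $m$ and assign $\det(sI-A_m+\ell c_m^T)=(s+\mu)Z_mA$. Then $H=1/(s+\mu)$ and
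\[
K_yK_o=\tfrac14\sup_\nu\abs{M(j\nu)}^2(1+\nu^2/\mu^2).
\]
Since $\nu M(j\nu)$ is bounded, this tends to $\norm M_\infty^2/4$ as $\mu\to\infty$.

Next let $h$ be the impulse response of $H$. The function $2\re H(j\nu)$ is integrable and is the Fourier transform of $h(\abs t)$. Inversion at $t=0$ gives Bode's resistance integral \cite{bode},
\begin{equation}\label{area}
\frac1{2\pi}\int_{\R}2\re H(j\nu)\,d\nu=h(0^+)=1 .
\end{equation}
The Luenberger gain can move this area between frequencies but cannot change it. Integrating $\abs M^2\le2K_o\re H$ gives the second bound, and by continuity equality is equivalent to \eqref{opt}.

To achieve \eqref{opt}, use partial fractions to write
\[
M(s)M(-s)/\norm M_2^2=H_*(s)+H_*(-s),\qquad H_*=Z_*/P_m,
\]
with $H_*$ strictly proper. The inversion formula used in \eqref{area} shows that the impulse response of $H_*$ starts at one. Hence $Z_*$ is monic of degree $m-1$. Since $M$ has no imaginary zeros and $\nu^2\abs{M(j\nu)}^2\to1$, $H_*$ is SPR. By the minimum principle $\re H_*>0$ in the closed right half plane, so $Z_*$ is Hurwitz.

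Realize $W_m'=Z_mZ_*/(P_mZ_*)$ in observer canonical form of order $2m-1$, and assign $\det(sI-A_m+\ell c_m^T)=P_mZ_mA$. By \eqref{eo}, $1+W_\ell=Z_mA/Z_*$, and so $H=H_*$.
\end{IEEEproof}

\begin{exmp}
In Example \ref{ex1} the ORM satisfies \eqref{opt}, so no CRM of any order lowers the worst-case $\Lt$ norm of $e_o$. Now let $n\ge2$ and $W_m'=(s+z)/(s+1)^2$ with $0<z<2$. Then
\[
\re\frac1{M(j\nu)}=\frac{z+(2-z)\nu^2}{z^2+\nu^2},
\]
whose infimum is $2-z$. The ORM has $K_o=1/(2(2-z))$, while the optimal CRM has $K_o=(1+z^2)/4$. The improvement is unbounded as $z\to2$. By Theorem \ref{thm:peak}, it comes with a larger worst-case peak.
\end{exmp}

\section{CRM $n^*=2$}

Now $A(s)$ has degree one, and the controller of \cite{gal}, with adaptation gain $\gamma$, is
\begin{equation}\label{c2}
\begin{gathered}
u=\dot\theta^T\zeta+\theta^T\omega,\qquad\zeta=A^{-1}\omega,\\
\dot\theta=-\gamma\sign(k_p)e_y\zeta .
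\end{gathered}
\end{equation}

\begin{thm}
Under Assumptions \ref{a1}--\ref{a4} with $n^*=2$, Theorems \ref{thm:free}--\ref{thm:limit} hold for the controller \eqref{c2}, with $\zeta$ in place of $\omega$ in \eqref{scale}.
\end{thm}
\begin{IEEEproof}
Write $\zeta=[\zeta_0,\ \bar\zeta^T]^T$. The control law says that $u=A(s)[\theta^T\zeta]$, so $w=A(s)[\theta_r^*\zeta_0+\phi^T\zeta]$. By \eqref{w} and Lemma \ref{lem:G},
\[
e_o=M[k_p\phi^T\zeta],\qquad\bar\zeta=G[\theta_r^*\zeta_0+\phi^T\zeta].
\]
Hence \eqref{Mv}--\eqref{hid} hold unchanged, with $\xi_0$ a multiple of $\zeta_0$. Every reference gives a bounded $\zeta_0$. Every smooth $\zeta_0$ supported in $(0,T)$ arises from the smooth reference $r=A(s)\zeta_0$. The proofs in Section IV use nothing else about the controller.
\end{IEEEproof}

\section{CRM Arbitrary $n^*$}

As in the performance analysis of \cite{gal}, let $k_p$ be known and normalize $k_p=k_m=1$. With $\bar\zeta=A^{-1}\bar\omega$, the augmented error controller is
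\begin{equation}\label{c3}
\begin{gathered}
u=r+\bar\theta^T\bar\omega,\qquad\dot{\bar\theta}=-\gamma e_a\bar\zeta,\\
e_a=e_y+H\big[\bar\theta^T\bar\zeta-A^{-1}[\bar\theta^T\bar\omega]-e_a\norm{\bar\zeta}^2\big].
\end{gathered}
\end{equation}
Put $\bar\phi=\bar\theta-\bar\theta^*$ and $B=\norm{\bar\phi(0)}^2/\gamma$. The term $e_a\norm{\bar\zeta}^2$ damps the rotations used in Theorem \ref{thm:free}, so that argument is not available. Small references give the following result instead.

\begin{thm}\label{thm:aug}
Under Assumptions \ref{a1}--\ref{a4} with $k_p=k_m=1$, consider the controller \eqref{c3} and fix any $\bar r>0$. With suprema taken over references satisfying $\norm r_{\Li}\le\bar r$,
\begin{gather*}
\sup\norm{e_a}_{\Lt}^2=BK_y,\\
\sup\norm{e_y}_{\Lt}^2\ge BK_y,\qquad\sup\norm{e_o}_{\Lt}^2\ge BK_o .
\end{gather*}
The constants $K_y$ and $K_o$ again satisfy \eqref{limits}.
\end{thm}
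\begin{IEEEproof}
Here $w=r+\bar\phi^T\bar\omega$, so that
\begin{equation}\label{aug1}
e_o=MA^{-1}[\bar\phi^T\bar\omega],\qquad e_y=HA^{-1}[\bar\phi^T\bar\omega].
\end{equation}
The constant $\bar\theta^*$ commutes with $A^{-1}$, and \eqref{c3} reduces to
\begin{equation}\label{aug2}
e_a=Hv_a,\quad v_a\triangleq\bar\phi^T\bar\zeta-e_a\norm{\bar\zeta}^2,\quad\dot{\bar\phi}=-\gamma e_a\bar\zeta .
\end{equation}
By \eqref{supply},
\begin{equation}\label{aug3}
e_a(t)^2\le2\int_0^te_av_a\,d\tau\le B-\norm{\bar\phi(t)}^2/\gamma .
\end{equation}
Applying \eqref{upper} to $v_a$ gives $\norm{e_a}_{\Lt}^2\le BK_y$. The three lower bounds are proved in the Appendix. The proof of \eqref{limits} did not involve the controller.
\end{IEEEproof}

\begin{exmp}
Let $W_m=1/P_m$ and $A=(s+\mu)^{n^*-1}$, and place all $n^*$ eigenvalues of $A_m-\ell c_m^T$ at $-\mu$. For $n^*=2$ this is an instance of \cite[Example 2]{gal}. Then $H=1/(s+\mu)$, and for every $\bar r>0$,
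\[
\sup\norm{e_a}_{\Lt}^2=\frac B{2\mu},\qquad
\sup\norm{e_o}_{\Lt}^2\ge\frac B2\norm{W_m}_\infty^2\,\mu^{2n^*-1}.
\]
At fixed $\gamma$, fast filter and CRM poles make the augmented error small and the worst-case true error large. This holds for every plant and every unmatched initial gain.
\end{exmp}

\section{Conclusion}

For relative degree one and two, with zero initial states and references of unrestricted amplitude, the minimal error model describes the closure of the set of transients exactly. The Luenberger gain acts on the worst-case $\Lt$ norm of the true error by redistributing the fixed area \eqref{area}, and the best distribution is \eqref{opt}. These results concern tracking errors without disturbances or projection. They do not address the reduction of parameter oscillations for which CRMs are also used \cite{access}. The set of transients under a fixed amplitude bound, and that of the augmented error controller, remain to be determined.

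\appendices
\section{Lower Bounds for the Augmented Error Controller}

We prescribe $w$ and recover $r$ from it. The classical averaging argument \cite[Ch.~4]{sb} then applies whether or not the initial gains are stabilizing.

Fix distinct positive frequencies $\nu_1,\dots,\nu_n$. Let $w_0=\sum_i\sin\nu_it$ and $\eta=A^{-1}Gw_0$. For small $\epsilon>0$ set
\[
w=\epsilon w_0,\qquad\bar\omega=Gw,\qquad\bar\zeta=\epsilon\eta .
\]
Solve the linear system \eqref{aug2} with this $\bar\zeta$, and define $r=w-\bar\phi^T\bar\omega$. By uniqueness of solutions, these are the closed-loop signals for the reference $r$. By \eqref{aug3}, $\bar\phi$ and $e_a$ are bounded independently of $\epsilon$. Hence $r=O(\epsilon)$ uniformly in time, and $\norm r_{\Li}\le\bar r$ for small $\epsilon$.

Similarly $v_a=O(\epsilon)$, so $e_a=O(\epsilon)$ and $\dot{\bar\phi}=O(\epsilon^2)$. If $X$ is stable and strictly proper with impulse response $x$, and $f$ is a bounded vector signal, then
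\[
X[\bar\phi^Tf]-\bar\phi^TXf=\int_0^tx(t-\tau)\big(\bar\phi(\tau)-\bar\phi(t)\big)^Tf(\tau)\,d\tau ,
\]
which is $O(\epsilon^2\norm f_{\Li})$. Let $(e,X)$ be any of $(e_a,H)$, $(e_y,H)$ and $(e_o,M)$. From \eqref{aug1} and \eqref{aug2}, uniformly in time,
\begin{align*}
e&=\epsilon\,\bar\phi^TX\eta+O(\epsilon^3),\\
\dot{\bar\phi}&=-\gamma\epsilon^2\eta(H\eta)^T\bar\phi+O(\epsilon^4).
\end{align*}

Pass to the slow time $\tau=\epsilon^2t\in[0,\tau_0]$. The entries of $\eta(H\eta)^T$ and $(X\eta)(X\eta)^T$ are trigonometric sums plus decaying terms, so as functions of $\tau$ they converge weakly to their time averages. The functions $\bar\phi(\tau/\epsilon^2)$ are uniformly Lipschitz. Every uniform limit of them solves
\[
d\Phi/d\tau=-\gamma\Gamma\Phi,\qquad\Phi(0)=\bar\phi(0),
\]
where $\Gamma$ is the average of $\eta(H\eta)^T$. They therefore converge uniformly to $\Phi$. With $g_i=G(j\nu_i)/A(j\nu_i)$,
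\[
\Phi^T\Gamma\Phi=\frac12\sum_{i=1}^n\re H(j\nu_i)\,\abs{\Phi^Tg_i}^2 .
\]
For $\Phi\ne0$, the proof of Lemma \ref{lem:G} shows that the numerator of $\Phi^TG$ is a nonzero real polynomial of degree at most $2n-2$. It cannot vanish at all $2n$ points $\pm j\nu_i$, so this quadratic form is positive definite. Hence $\Phi(\tau)\to0$ and $\int_0^\infty\Phi^T\Gamma\Phi\,d\tau=B/2$. Finally,
\begin{align*}
\lim_{\epsilon\to0}\int_0^{\tau_0/\epsilon^2}\!e^2dt
&=\frac12\int_0^{\tau_0}\sum_{i=1}^n\abs{X(j\nu_i)}^2\abs{\Phi^Tg_i}^2d\tau\\
&\ge\min_i\frac{\abs{X(j\nu_i)}^2}{\re H(j\nu_i)}\int_0^{\tau_0}\Phi^T\Gamma\Phi\,d\tau .
\end{align*}
Let $\tau_0\to\infty$, and then let all the $\nu_i$ approach an arbitrary $\nu>0$. This gives $\sup\norm e_{\Lt}^2\ge B\abs{X(j\nu)}^2/(2\re H(j\nu))$. Taking the supremum over $\nu$ completes the proof of Theorem \ref{thm:aug}.

\end{document}
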